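# A Short Proof of the Uniform Error Bounds for Multivariate VAR Estimation with Spatio-Temporal Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Bai (2026) estimates a spatio-temporal vector autoregressive (VAR) model by alternating between two weighted Lasso problems. The main theorem of that paper bounds the $\ell_1$ errors of all computed iterates, assuming restricted eigenvalue and deviation conditions at each update. We prove this theorem from two displayed inequalities. The basic inequality bounds the prediction error from above by a difference of two norms, and the restricted eigenvalue condition bounds it from below by the difference of their squares. Comparing the two gives the $\ell_1$ bound directly. No cone condition, intermediate $\ell_2$ bound or induction over the iterates is needed. The proof uses no property of the initializer and requires curvature only on the true support.

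## 1 Introduction

Regularized least squares is a standard method for fitting high-dimensional VAR models (Basu and Michailidis, 2015). For spatial data, Wang et al. (2020) let the penalty on a coefficient grow with the distance between its two locations. Bai (2026) treats several variables on a common set of locations by writing each transition block as a scalar times a spatial matrix. The two factors are estimated by alternating convex search (ACS). The main result, Theorem 4 of that paper, controls the errors of both factors uniformly over the iterations.

Several existing arguments apply to such updates. Bai states a bound for each factor when the other is near the truth, and then passes to the whole sequence from a local initializer. Lin and Michailidis (2017) and Xu et al. (2026) control the iterates of related bi-convex problems. For a single Lasso problem, the standard proof first places the error in a cone and then uses curvature on that cone (Bickel et al., 2009; Bühlmann and van de Geer, 2011; Basu and Michailidis, 2015).

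This paper uses a more direct comparison. Let $x$ be the $\ell_1$ error of an update, $y$ a suitable multiple of its $\ell_1$ error on the true support, and $q$ its prediction error. The hypotheses give
$$
y^2-x^2\ \lesssim\ q\ \lesssim\ y-x .
$$
Both sides contain the factor $y-x$, and removing it leaves a bound on $x$.

Our contributions are the following. First, we turn this observation into a complete proof of Bai's Theorem 4 that invokes no outside result. Second, we weaken the hypotheses: the initializer is arbitrary, and the curvature condition now allows sparse iterates. Third, we show by example that the deviation condition and the smallness of the tolerance cannot be omitted.

*Outline of this paper.* Section 2 describes the model and the algorithm, and Section 3 states the results. Section 4 compares the proof with earlier ones, Section 5 gives the example, and Section 6 concludes. The entire proof of the main theorem is in Appendix A. Appendix B verifies the example and is not used in that proof.

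*Notations.* True parameters carry a star, and a prime denotes transposition. The quantities $\|\cdot\|_0$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are taken entrywise, and $u_S$ is the restriction of $u$ to an index set $S$. For $m\ge2$ variables, $p$ locations and $T$ time points, we write
$$
a_T=\sqrt{\frac{\log m}{T}},\qquad b_T=\sqrt{\frac{\log m+\log p}{T}} .
$$

## 2 Model Formulation

The observations $X_t^1,\dots,X_t^m\in\mathbb R^p$ follow the stationary model
$$
X_t^i=\sum_{j=1}^m\gamma_{ij}^\star\Theta_{ij}^\star X_{t-1}^j+\epsilon_t^i,\qquad \epsilon_t^i\sim\mathcal N(0,\sigma^2 I_p).
$$
We collect the scalars in $\Gamma^\star=(\gamma^\star_{ij})$ and the $p\times p$ spatial blocks in $\boldsymbol\Theta^\star=(\Theta^\star_{ij})$.

### 2.1 Structure Setup and Model Assumptions

A known set $\mathcal J_0$ lists the admissible pairs of locations, and $W$ is a $p\times p$ matrix of penalty weights. We need only the following parts of Bai's assumptions.

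**Assumption 1 (Sparsity).** The matrix $\Gamma^\star$ has $s_\Gamma^\star$ nonzero entries. Each $\Theta^\star_{ij}$ has at most $s_\Theta^\star$ nonzero entries, all in $\mathcal J_0$, and vanishes when $\gamma_{ij}^\star=0$.

It follows that $\|\boldsymbol\Theta^\star\|_0\le s_\Gamma^\star s_\Theta^\star$. Bai does not define $s_\Theta^\star$ explicitly. Assumption 1 allows it to be the largest block sparsity, $|\mathcal J_0|$, or $\|\boldsymbol\Theta^\star\|_0$.

**Assumption 2 (Weights).** The entries of $W$ indexed by $\mathcal J_0$ lie in $[1,r_w]$.

### 2.2 Model Parameters Estimation Algorithm

Define the loss
$$
L(\Gamma,\boldsymbol\Theta)=\frac1T\sum_{t=1}^T\sum_{i=1}^m\Big\|X_t^i-\sum_{j=1}^m\gamma_{ij}\Theta_{ij}X_{t-1}^j\Big\|_2^2 .
$$
As in equations (12), (21) and (22) of Bai (2026), the iterates for $k\ge1$ are
$$
\begin{aligned}
\widehat\Gamma^{(k)}&\in\arg\min_\Gamma\Big\{L(\Gamma,\widehat{\boldsymbol\Theta}^{(k-1)})+\lambda_T^k\|\Gamma\|_1\Big\},\\
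\widehat{\boldsymbol\Theta}^{(k)}&\in\arg\min_{\boldsymbol\Theta}\Big\{L(\widehat\Gamma^{(k)},\boldsymbol\Theta)+\mu_T^k\sum_{i,j}\|W\circ\Theta_{ij}\|_1\Big\},
\end{aligned}\tag{1}
$$
where $\circ$ is the entrywise product and each $\Theta_{ij}$ is supported in $\mathcal J_0$.

In either update, let $\beta\in\mathbb R^d$ list the free entries. Let $\beta^\star$ be its true value and $S$ the support of $\beta^\star$. The stacked responses $Y$ have fitted values $A\beta$, where $A$ depends on the data and on the factor held fixed. Up to a constant, the update therefore minimizes
$$
F(\beta)=\beta'G\beta-2g'\beta+\tau\sum_{j=1}^d w_j|\beta_j|,\tag{2}
$$
where $g=A'Y/T$ and $G=A'A/T$ is positive semidefinite. The $\Gamma$-update has $\tau=\lambda_T^k$ and $w_j=1$. The $\boldsymbol\Theta$-update has $\tau=\mu_T^k$ and $1\le w_j\le r_w$.

## 3 Theoretical Properties

We first bound the error of one update and then state the uniform result.

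### 3.1 Error Bound for a Single Update

**Definition 1 (Restricted eigenvalue condition on the support).** Problem (2) satisfies $RE_S(\alpha,\phi)$, with curvature $\alpha>0$ and tolerance $\phi\ge0$, if
$$
u'Gu\ge\alpha\|u_S\|_2^2-\phi\|u\|_1^2\qquad\text{for all }u\in\mathbb R^d .
$$

Bai assumes the stronger condition $RE(\alpha,\phi)$ of Loh and Wainwright (2012), which has $\|u\|_2$ in place of $\|u_S\|_2$.

**Definition 2 (Deviation condition).** Problem (2) satisfies the deviation condition if $\|g-G\beta^\star\|_\infty\le\tau/4$.

**Theorem 1 (Error bound for one update).** *In (2), let $G$ be positive semidefinite, $\tau>0$, $1\le w_j\le r$ and $|S|\le s$. Suppose that the deviation condition and $RE_S(\alpha,\phi)$ hold, with $4(1+r)^2s\phi<\alpha$. Then every $\widehat\beta$ with $F(\widehat\beta)\le F(\beta^\star)$ satisfies*
$$
\|\widehat\beta-\beta^\star\|_1\le\frac{(1+r)^2s\,\tau}{\alpha}.
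$$

**Remark 1.** Theorem 1 is deterministic, so $G$ and $g$ may depend on earlier iterates in any way. It also covers an inexact solver, provided that the solver reaches an objective value of at most $F(\beta^\star)$.

### 3.2 Estimation Consistency Rate

We begin by recalling Theorem 4 of Bai (2026). Let $K$ be a fixed number of iterations or a finite stopping time. The theorem has the following hypotheses.

- **(H1)** The $\Gamma$-updates producing iterates $1,\dots,K$ satisfy $RE(\alpha_\Gamma,\phi_\Gamma)$ and $\|g-G\beta^\star\|_\infty\le Q_\Gamma a_T$. The corresponding $\boldsymbol\Theta$-updates satisfy $RE(\alpha_\Theta,\phi_\Theta)$ and $\|g-G\beta^\star\|_\infty\le Q_\Theta b_T$.
- **(H2)** $T\gtrsim s_\Gamma^\star s_\Theta^\star\log(mp)$, $\lambda_T^k\asymp a_T$ and $\mu_T^k\asymp b_T$.
- **(H3)** With high probability, the initial errors in $\Gamma$ and $\boldsymbol\Theta$ are $O(a_T)$ and $O(b_T)$ in the maximum norm.

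It concludes that, for all $k=1,\dots,K$,
$$
\|\widehat\Gamma^{(k)}-\Gamma^\star\|_1\le C_\Gamma\, s_\Gamma^\star\,a_T,\qquad
\|\widehat{\boldsymbol\Theta}^{(k)}-\boldsymbol\Theta^\star\|_1\le C_\Theta\, s_\Gamma^\star s_\Theta^\star\,b_T,\tag{3}
$$
with probability at least $1-K\pi_T$, where $\pi_T=C_1(mp)^{-C_2}+C_3T^{-C_4}$.

Two conventions are implicit in that statement, and we make them explicit. First, Theorem 4 is the uniform version of Bai's Theorems 2 and 3, which require each tuning parameter to be at least four times the deviation level. The tuning condition in (H2) thus reads
$$
4Q_\Gamma a_T\le\lambda_T^k\le c_\lambda a_T,\qquad 4Q_\Theta b_T\le\mu_T^k\le c_\mu b_T .\tag{4}
$$
Second, Bai takes the restricted eigenvalue condition from Proposition 4.2 of Basu and Michailidis (2015), where the tolerance is of order $\alpha b_T^2$ (see also Wang et al., 2020, Section 2.1). We allow an extra factor $s_\Theta^\star$ in the $\Gamma$-update, and write the tolerance and sample size conditions as
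$$
\phi_\Gamma\le c_\phi\alpha_\Gamma s_\Theta^\star b_T^2,\qquad
\phi_\Theta\le c_\phi\alpha_\Theta b_T^2,\qquad
T>4c_\phi(1+r_w)^2s_\Gamma^\star s_\Theta^\star\log(mp).\tag{5}
$$

Let $\mathcal E_k$ be the event that the two updates producing iterate $k$ both satisfy the deviation condition, and satisfy $RE_S(\alpha_\Gamma,\phi_\Gamma)$ and $RE_S(\alpha_\Theta,\phi_\Theta)$, respectively.

**Theorem 2 (Uniform error bounds).** *Suppose that Assumptions 1 and 2 and condition (5) hold, and that $0<\lambda_T^k\le c_\lambda a_T$ and $0<\mu_T^k\le c_\mu b_T$. Then, for every initializer and every $k\ge1$, the bounds (3) hold on $\mathcal E_k$ with*
$$
C_\Gamma=\frac{4c_\lambda}{\alpha_\Gamma},\qquad C_\Theta=\frac{(1+r_w)^2c_\mu}{\alpha_\Theta}.
$$

**Corollary 1 (Theorem 4 of Bai, 2026).** *Suppose that Assumptions 1 and 2 and conditions (4) and (5) hold. On every realization satisfying (H1), the bounds (3) hold simultaneously for $k=1,\dots,K$, whether $K$ is fixed or random. The constants are those of Theorem 2 and do not depend on $T$, $p$, $m$ or $K$.*

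*If $K$ is fixed and the conditions in (H1) are assumed only with probability at least $1-\pi_T$ for each iterate, then the bounds hold simultaneously with probability at least $1-K\pi_T$.*

**Remark 2.** The passage from $RE$ to $RE_S$ matters in this model. If $\widehat\gamma_{ij}^{(k)}=0$, then $\Theta_{ij}$ does not enter the loss, and the Gram matrix of the $\boldsymbol\Theta$-update has a zero diagonal entry. Testing $RE(\alpha_\Theta,\phi_\Theta)$ on that coordinate gives $\phi_\Theta\ge\alpha_\Theta$. With a small tolerance, (H1) therefore forbids any zero in $\widehat\Gamma^{(k)}$, although $\Gamma^\star$ is sparse. Definition 1 permits zeros at all inactive pairs.

## 4 A Comparison with Existing Proofs

The version of Bai (2026) available to us refers its proofs to an appendix that it does not contain. We therefore compare with the route it outlines and with the shortest arguments we know for a single Lasso problem.

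That route uses the closeness of one factor to control the other, starting from (H3). Under (H1) this coupling is unnecessary, because each update can be treated separately. What remains is a one-update bound. All the arguments below, including ours, begin with the classical basic inequality.

- **The cone argument** (Basu and Michailidis, 2015, Proposition 4.1) has four further steps. It derives a cone condition, absorbs the tolerance on that cone, solves for the $\ell_2$ error, and uses the cone again to return to $\ell_1$.
- **The compatibility argument** (Bühlmann and van de Geer, 2011, Theorem 6.1; van de Geer, 2014, Theorem 1.3.2) avoids the $\ell_2$ error. In the present setting it still needs the cone condition, the absorption step to bound the compatibility constant, and Young's inequality to remove the prediction error.
- **Null space arguments** (Juditsky and Nemirovski, 2011; Foucart and Rauhut, 2013, Section 4.3) avoid the cone. Here one would first convert the quadratic condition into a null space inequality, then absorb the tolerance term, and then remove the prediction error.

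Our proof follows the basic inequality with the single chain (A.2). The tolerance is never absorbed into a reduced curvature. Instead it supplies the term $-x^2$ in the difference of squares. The ingredients are classical, and measuring curvature on the support alone goes back to the compatibility condition and to Bickel et al. (2009). We claim only the direct comparison, which we have not seen in this form, and its use here.

The shorter proof also gives smaller constants, as Table 1 shows. Bai's Theorem 3 is quadratic in $s_\Gamma^\star$, whereas (3) requires the linear dependence that Theorem 1 provides.

**Table 1.** One-update $\ell_1$ bounds, in units of $\tau/\alpha$.

| Source of the bound | $\Gamma$-update | $\boldsymbol\Theta$-update |
|---|---|---|
| Bai (2026), Theorems 2 and 3 | $48s_\Gamma^\star$ | $\big(2+6r_ws_\Gamma^\star+4r_w^2(s_\Gamma^\star)^2\big)s_\Theta^\star$ |
| Constant of Wang et al. (2020), Theorem 1 | $12s_\Gamma^\star$ | $(2+6r_w+4r_w^2)\,s_\Gamma^\star s_\Theta^\star$ |
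| Theorem 1 above | $4s_\Gamma^\star$ | $(1+r_w)^2s_\Gamma^\star s_\Theta^\star$ |

## 5 Application to a One-Edge Model

A small example shows the role of the hypotheses. Take $\sigma=1$, $\mathcal J_0=\{(1,1)\}$ and unit weights. Let $\gamma_{11}^\star=\gamma^\star\in(0,1/2]$ be the only nonzero entry of $\Gamma^\star$, and let the only nonzero entry of $\Theta_{11}^\star$ equal one. The process is stable, and $s_\Gamma^\star=s_\Theta^\star=1$. Start the algorithm from $(\Gamma^\star,\theta_0\boldsymbol\Theta^\star)$.

**Proposition 1.** *Each of the following holds with probability tending to one as $T\to\infty$.*

*(a) Let $m=p=T$, $\gamma^\star=1/2$ and $\theta_0=1$, and fix $K$. For suitable $\lambda_T^k\asymp a_T$ and $\mu_T^k\asymp b_T$, the events $\mathcal E_1,\dots,\mathcal E_K$ occur with constant curvatures and zero tolerances.*

*(b) Let $m=T$, $p=\lceil e^{\sqrt T}\rceil$, $\gamma^\star=1/2$ and $\theta_0=1+b_T$, and let the tuning parameters satisfy (H2). Then (H3) holds, but for any fixed $C_\Gamma$ the first bound in (3) fails at $k=1$.*

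*(c) Let $m=p=T$, $\gamma^\star=1/T$, $\theta_0=1$, $K=1$, $\lambda_T^1=4a_T$ and $\mu_T^1=4b_T$. Then (H1)–(H3) and (4) hold, with $Q_\Gamma=Q_\Theta=1$ and each tolerance equal to its curvature. However, $\|\widehat{\boldsymbol\Theta}^{(1)}-\boldsymbol\Theta^\star\|_1=1$.*

Part (a) shows that Theorem 2 applies to sparse iterates. Part (b) shows that stability and a local initializer do not imply (3), so the deviation bound in (H1) has to remain a hypothesis. Part (c) shows that Bai's theorem needs a restriction on the tolerances, such as (5).

## 6 Conclusion and Discussion

Under the hypotheses of Bai's Theorem 4, the uniform error bounds follow from one deterministic comparison applied to each update. The same proof removes the assumption on the initializer and admits sparse iterates.

Like the original theorem, our result is conditional on curvature and deviation bounds along the computed path. By Proposition 1(b), an unconditional theorem would need further assumptions, a different rate for $\Gamma$, or a modified algorithm. One natural modification is to renormalize the spatial blocks before each $\Gamma$-update.

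## Appendix A: Proofs of the Main Results

**Proof of Theorem 1.** Put $\delta=\widehat\beta-\beta^\star$, and assume $\delta\ne0$, since otherwise there is nothing to prove. Write
$$
q=\delta'G\delta,\qquad x=\|\delta\|_1,\qquad y=2(1+r)\|\delta_S\|_1,\qquad M=4(1+r)^2s .
$$
Expand $F(\widehat\beta)\le F(\beta^\star)$, and use the deviation condition and the triangle inequality:
$$
\begin{aligned}
q&\le2(g-G\beta^\star)'\delta+\tau\sum_jw_j\big(|\beta_j^\star|-|\beta_j^\star+\delta_j|\big)\\
&\le\frac\tau2x+\tau r\|\delta_S\|_1-\tau\big(x-\|\delta_S\|_1\big)=\frac\tau2(y-x).
\end{aligned}\tag{A.1}
$$
By the Cauchy–Schwarz inequality, $y^2\le M\|\delta_S\|_2^2$. Now apply in turn $RE_S(\alpha,\phi)$, the hypothesis $M\phi<\alpha$, the inequality $(y-x)^2\ge0$, and (A.1):
$$
Mq\ \ge\ \alpha y^2-M\phi x^2\ >\ \alpha(y^2-x^2)\ \ge\ 2\alpha x(y-x)\ \ge\ \frac{4\alpha x}{\tau}\,q .\tag{A.2}
$$
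Since $q\ge0$, this strict inequality forces $M>4\alpha x/\tau$. That is, $x<(1+r)^2s\tau/\alpha$. ∎

**Proof of Theorem 2.** On $\mathcal E_k$, apply Theorem 1 to the $\Gamma$-update with $(s,r,\tau)=(s_\Gamma^\star,1,\lambda_T^k)$, and to the $\boldsymbol\Theta$-update with $(s,r,\tau)=(s_\Gamma^\star s_\Theta^\star,r_w,\mu_T^k)$. In both cases (5) gives
$$
4(1+r)^2s\phi/\alpha\le4c_\phi(1+r_w)^2s_\Gamma^\star s_\Theta^\star b_T^2<1,
$$
as Theorem 1 requires. The upper bounds on $\lambda_T^k$ and $\mu_T^k$ then give (3). ∎

**Proof of Corollary 1.** The condition $RE$ implies $RE_S$, and by (4) the deviation bounds in (H1) imply Definition 2. Bai states the conditions for $\boldsymbol\Theta$ on all $m^2p^2$ coordinates, and both persist on restriction to the admissible ones. Hence (H1) implies $\mathcal E_1\cap\dots\cap\mathcal E_K$, and Theorem 2 applies to every iterate. The last assertion follows from the union bound. ∎

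## Appendix B: Proof of Proposition 1

Let $z_t$ and $e_t$ be the first coordinates of $X_t^1$ and $\epsilon_t^1$, so that $z_t=\gamma^\star z_{t-1}+e_t$. Put
$$
v=\frac1T\sum_{t=1}^Tz_{t-1}^2,\qquad n=\frac1T\sum_{t=1}^Tz_{t-1}e_t .
$$
Uniformly in $\gamma^\star\in(0,1/2]$, we have $\mathbb Ev\in[1,4/3]$, $\mathbb En^2\le4/(3T)$ and
$$
\operatorname{Var}v=\frac{2}{T^2}\sum_{t,t'=0}^{T-1}\operatorname{Cov}(z_t,z_{t'})^2=O(1/T).
$$
Since $m=T$, Chebyshev's inequality shows that the event $\{1/2\le v\le2,\ |n|\le a_T\}$ has probability tending to one. We work on this event and take $T$ large.

A coefficient whose partner factor is zero does not enter the loss, so the penalty sets it to zero. Each iterate thus has only two possibly nonzero entries, $\gamma_k$ and $\theta_k$. Up to a constant, the loss in these two variables is
$$
v(\gamma\theta-\gamma^\star)^2-2n(\gamma\theta-\gamma^\star).
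$$
In each update, $G$ and $g-G\beta^\star$ vanish outside the active coordinate. On that coordinate they are
$$
\begin{aligned}
&\Gamma\text{-update at }\theta:&&G=v\theta^2,&&g-G\beta^\star=\theta\{n-v\gamma^\star(\theta-1)\},\\
&\boldsymbol\Theta\text{-update at }\gamma:&&G=v\gamma^2,&&g-G\beta^\star=\gamma\{n-v(\gamma-\gamma^\star)\}.
\end{aligned}
$$

(a) Suppose that $|\theta_{k-1}-1|\le Da_T$ for a constant $D$, as is true for $k=1$. Then $\theta_{k-1}\in[1/2,2]$, so the $\Gamma$-update satisfies $RE_S(1/8,0)$ and has deviation at most $2(1+D)a_T$. Take $\lambda_T^k=8(1+D)a_T$. Theorem 1 gives $|\gamma_k-1/2|\le D'a_T$ for a constant $D'$.

Hence $\gamma_k\in[1/4,1]$, so the $\boldsymbol\Theta$-update satisfies $RE_S(1/32,0)$ and has deviation at most $(1+2D')a_T$. Take $\mu_T^k=4(1+2D')b_T$. As $b_T=\sqrt2\,a_T$, Theorem 1 gives $|\theta_k-1|\le D''a_T$ for a constant $D''$. Repeating this $K$ times proves (a).

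(b) The optimality condition for $\gamma_1$ gives $|v\theta_0^2\gamma_1-\theta_0(v/2+n)|\le\lambda_T^1/2$. Therefore $\gamma_1=1/(2\theta_0)+O(a_T)$, and
$$
|\gamma_1-1/2|\ge\frac{b_T}{2(1+b_T)}-O(a_T).
$$
Since $b_T\sim T^{-1/4}$, the right side divided by $a_T$ tends to infinity.

(c) We have $|v\gamma^\star+n|\le2/T+a_T\le\lambda_T^1/2$. Thus $\gamma_1=0$, and consequently $\theta_1=0$. The deviations of the two updates are $|n|\le a_T$ and $0$. Finally, every positive semidefinite matrix satisfies $RE(\alpha,\alpha)$, because $\|u\|_2\le\|u\|_1$. ∎
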